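\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Sel}{Sel}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rset}{\mathbb R}
\newcommand{\Cset}{\mathbb C}
\newcommand{\Zset}{\mathbb Z}
\newcommand{\sH}{\mathcal H}
\newcommand{\sR}{\mathcal R}
\newcommand{\sD}{\mathcal D}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\e}{\epsilon}
\newcommand{\ov}{\overline}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

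\title{Below the Hinge: The Exact Margin-Capacity Trade-off\\
in Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that some scoring function ranks all but an $\e$ fraction of preference
pairs with a prescribed, possibly pair-dependent, margin, and that its score
differences are at most $K$ times that margin. We determine how small a ranking
error an efficient learner can then guarantee. The convex losses behind DPO,
IPO and their margin-shifted variants can misrank almost every pair once $\e$
reaches $2/K$. We show that efficient learning extends to every noise level
$\e=K^{-\alpha}$ with $0<\alpha<1$. As $K\to\infty$, the optimal error converges
to a universal profile $\rho(\alpha)$, which satisfies
$\rho(\alpha)=\Theta(1-\alpha)$ and $\frac12-\rho(\alpha)=\Theta(\alpha)$. The
profile is attained by a new surrogate, a hinge loss of fractional degree. This
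loss becomes convex when score differences are replaced by a complex kernel of
negative type. The learner handles arbitrary margin structures and adversarial
noise. Its sample size is linear in the number of items, and its running time
is polynomial in the input length, with $K$ written in binary. Improving on
$\rho(\alpha)$ by any constant is Unique-Games-hard.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\label{sec:intro}

Preference learning algorithms fit a scoring function by minimizing a convex
loss of score differences. Mohri and Zhong~\cite{MZ} study when this controls
the ranking error. They shift the loss by a margin, let the margin depend on the
distance between the two responses, and ask which loss is best when the model
has bounded capacity. Their Margin-Capacity Profile compares losses on
correctly ranked pairs, and it favors hinge losses of high degree.

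Capacity has a second cost when preferences are noisy. Let $K$ be the ratio of
capacity to margin, and let $\e$ be the smallest fraction of margin violations
in the class. A hinge of degree $k$ charges up to $(1+K)^k$ for each violation.
The resulting guarantee on the ranking error is $(1+K)^k\e$. Convexity forces
$k\geq1$, so the guarantee is empty as soon as $\e\geq1/K$. We therefore put the
margin-capacity question to all efficient algorithms at once:
\begin{center}
\emph{Given the margin, the capacity and the noise level,\\
what ranking error can be guaranteed in polynomial time?}
\end{center}

The answer depends, in the limit, only on the exponent
$\alpha=\log(1/\e)/\log K$. In the statement below, $n$ is the number of items,
$\sR$ is the ranking error, and $\sR_\gamma^*(\sH_K)$ is the smallest rate of
violations of the margin function $\gamma$ at capacity $K$. These quantities
and the function $\rho$ are defined in Section~\ref{sec:prelim}.

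\begin{theorem}[Margin-capacity law]
\label{th:main}
Fix $\alpha\in(0,1)$ and $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item There are $K_0$ and a randomized learner with the following property.
Given $K\geq K_0$, any margin function $\gamma$, and $O(n/\eta^2)$ samples from
any distribution with $\sR_\gamma^*(\sH_K)\leq K^{-\alpha}$, it returns $h$ with
\[
\E[\sR(h)]\leq\rho(\alpha)+\eta .
\]
Its running time is polynomial in $n$ and the bit lengths of $K$ and $\gamma$.
\item For every sufficiently large integer $K$, and for $\gamma\equiv1$, it is
Unique-Games-hard to distinguish explicitly given distributions with
$\sR_\gamma^*(\sH_K)\leq K^{-\alpha}$ from those on which every scoring function
has $\sR(h)\geq\rho(\alpha)-\eta$.
\item The function $\rho$ is continuous and non-increasing. For universal
constants $c,C>0$,
\[
\frac{1-\alpha}{3}\leq\rho(\alpha)\leq C(1-\alpha),
\qquad
c\,\alpha\leq\frac12-\rho(\alpha)\leq14\,\alpha .
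\]
\end{enumerate}
\end{theorem}

Thus vanishing error is achievable up to noise $K^{-1+o(1)}$, and a constant
advantage over guessing is achievable up to noise $K^{-\Omega(1)}$. Under the
Unique Games Conjecture, both ranges are optimal.

\paragraph{Contributions.}
\begin{enumerate}
\item We introduce the \emph{fractional hinge}, a convex surrogate of degree
$\beta<1$ over \emph{complex scores}. It satisfies approximate
$\sH$-consistency bounds whose noise term is $K^\beta\e$
(Theorem~\ref{th:consistency}).
\item We prove that every complex kernel $Z$ of negative type admits a random
order that reverses each pair with $\Im Z>0$ with probability
$O(\Re Z/\Im Z)$ (Theorem~\ref{th:linear}). The constant depends on neither the
number of points nor the number of scales.
\item We give a polynomial-time rounding that comes arbitrarily close to the
optimal constant $\rho$ at all scales simultaneously
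(Theorem~\ref{th:optimal}). Structure-aware margins therefore have the same
limiting threshold as uniform ones.
\item We prove the matching lower bound with a dictatorship test built from
one-sided stable laws (Section~\ref{sec:hardness}).
\end{enumerate}

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and
definitions. Section~\ref{sec:negative} shows how the usual surrogates fail.
Section~\ref{sec:rounding} proves the two rounding theorems. Parts (c), (a) and
(b) of Theorem~\ref{th:main} are then proved in Sections~\ref{sec:profile},
\ref{sec:hinge} and~\ref{sec:hardness}.

\section{Related Work}
\label{sec:related}

\paragraph{Consistency and Margins.}
Convex pairwise surrogates are not calibrated for score-based
ranking~\cite{DMJ,CUG}, and exact calibration requires a surrogate of quadratic
dimension~\cite{RA}. Obstacles to $\sH$-consistency for equicontinuous classes
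appear in~\cite{MMZ}. The margin-shifted bounds of~\cite{MZ} are our starting
point. Applied to the hinge, they give error $(K+1)\e$, the best guarantee
independent of $n$ that we know of for general $K$, up to constant factors. In
binary classification, the hinge is essentially optimal among convex losses of
a real score~\cite{BLSS}.

\paragraph{Ordering Problems.}
Minimizing the ranking error is the feedback arc set problem. The
$O(\log n\log\log n)$-approximation~\cite{Sey,ENSS} and the $\Omega(1/\log n)$
advantage over a random order~\cite{CMM} both degrade with $n$. Guruswami et
al.~\cite{GHMRC} prove that beating a random order is Unique-Games-hard when
the number of levels may be arbitrarily large in terms of $\e$. This is a
qualitative form of the limit $\alpha\to0$, and we use their method of
bucketing an order. Kenkre et al.~\cite{KPPS} study orders whose output must
also have few levels. Nakajima and \v{Z}ivn\'y~\cite{NZ} solve the two-level
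case of our problem, with uniform margins, without any loss.

\paragraph{Optimal Semidefinite Relaxations.}
For a fixed finite alphabet, Raghavendra's theory~\cite{Rag} identifies
Unique-Games thresholds with semidefinite integrality gaps; see~\cite{BGS} for
promise problems. It does not say how the gap depends on $K$ and $\e$, and its
generic rounding~\cite{RS} is far from polynomial in the alphabet size.
Lemma~\ref{lem:window} follows the projection-and-net idea of~\cite{RS}. To
combine unboundedly many scales, we adapt a recursion for the interior point
problem from differential privacy~\cite{BNS,BNSV}, also used for reproducible
medians~\cite{ILPS}. Our reduction follows the template of~\cite{KKMO}.

\paragraph{Complex Kernels.}
Kernels of negative type and their fractional powers are classical~\cite{BCR}.
The complex ones describe configurations in Heisenberg groups; see, for
example,~\cite{Ruiz}. Rounding by the phase of a complex Gaussian goes back
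to~\cite{GW}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Preference data.}
Let $V$ be a set of $n$ items, such as prompt-response pairs. Let $\sD$ be a
distribution on ordered pairs $(u,v)$ of distinct items, with $u$ the preferred
one. No probabilistic model or transitivity is assumed. For $h\colon V\to\Rset$,
set
\[
\sR(h)=\PP\bigl(h(u)\leq h(v)\bigr),
\qquad
\sR^*(\sD)=\min_h\sR(h)\leq\tfrac12 .
\]
Our algorithms break all ties, so their outputs are linear orders. They need
not have bounded capacity.

\paragraph{Margin and capacity.}
A \emph{margin function} is any symmetric $\gamma(u,v)>0$ on pairs of distinct
items. For $K\geq1$, let
\[
\sH_K=\bigl\{h\colon|h(u)-h(v)|\leq K\gamma(u,v)\text{ for all }u\neq v\bigr\},
\qquad
\sR_\gamma^*(\sH_K)=\min_{h\in\sH_K}\PP\bigl(h(u)-h(v)<\gamma(u,v)\bigr).
\]
For $\gamma\equiv1$, this is the bounded-capacity setting of~\cite{MZ}. For
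their structure-aware margin $\gamma=\tau\Delta$, the set $\sH_K$ consists of
the $K\tau$-Lipschitz functions for the metric $\Delta$.

\paragraph{Complex scores.}
We relax the matrix of score differences as follows.

\begin{definition}[Complex score]
A \emph{complex score} is a Hermitian matrix $Z\colon V\times V\to\Cset$ with
zero diagonal such that $\sum_{u,v}c_u\ov{c_v}Z(u,v)\leq0$ for all
$c\in\Cset^V$ with $\sum_uc_u=0$.
\end{definition}

Necessarily $\Re Z\geq0$. Write $\langle a,b\rangle=\sum_ka_k\ov{b_k}$. For a
real function $h$ and for unit vectors $\xi(u)$, both
\begin{equation}
\label{eq:examples}
Z(u,v)=i\bigl(h(u)-h(v)\bigr)
\qquad\text{and}\qquad
Z(u,v)=1-\langle\xi(v),\xi(u)\rangle
\end{equation}
are complex scores. We use two classical facts
\cite[Chapter~3, Theorem~2.2 and Corollary~2.10]{BCR}. If $Z$ is a complex
score, then the entrywise exponential $e^{-tZ}$ is positive semidefinite for
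all $t>0$, and the entrywise principal power $Z^\beta$ is a complex score for
all $\beta\in(0,1]$.

\paragraph{Gaussian fields.}
All complex Gaussians are centered and circularly symmetric, and
\emph{standard} means $\E|g|^2=1$. A \emph{field of rate $t$} for $Z$ is a
Gaussian family with $\E[G(v)\ov{G(u)}]=e^{-tZ(u,v)}$. Thus
\begin{equation}
\label{eq:field}
G(v)=e^{-tZ(u,v)}G(u)+\sqrt{1-e^{-2t\Re Z(u,v)}}\;g,
\end{equation}
with $g$ standard and independent of $G(u)$. As is customary for semidefinite
rounding, we count real arithmetic and Gaussian sampling as elementary steps.

\paragraph{The profile.}
Put $\theta_\alpha=\pi\alpha/2$. For $z=p+iq$, let
$\dev_\alpha(z)=|q/p-\tan\theta_\alpha|$ if $p>0$, and $\dev_\alpha(z)=\infty$
otherwise.

\begin{definition}[Computational margin-capacity profile]
A distribution $\sD$ is \emph{$(\alpha,\zeta)$-aligned} if some complex score
has $\dev_\alpha(Z(u,v))\leq\zeta$ throughout the support of $\sD$. For
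$\alpha\in(0,1)$, define
\[
\rho(\alpha)=\inf_{\zeta>0}\ \sup\bigl\{\sR^*(\sD)\colon
\sD\text{ is $(\alpha,\zeta)$-aligned on some finite set}\bigr\}.
\]
\end{definition}

This is a geometric constant. It involves no margin, capacity or model of
computation. Throughout, $c$ and $C$ denote positive universal constants that
may change from line to line.

\section{Failure of Real-Valued Surrogates}
\label{sec:negative}

We first record that the barrier at $\e\approx1/K$ belongs to the usual
surrogates themselves. A sharper analysis of them cannot remove it.

\begin{proposition}[Failure at noise $2/K$]
\label{prop:negative}
Let $\Phi\colon\Rset\to\Rset$ be convex and differentiable at $0$, with
$\Phi'(0)<0$. Let $\gamma\equiv1$ and let $K\geq2$ be an integer. There is a
distribution with $\sR_\gamma^*(\sH_K)\leq\frac2{K+2}$ on which a minimizer of
$\E[\Phi(h(u)-h(v))]$ over $\sH_K$ has ranking error $\frac K{K+2}$. If $\Phi$
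is strictly convex, every minimizer does.
\end{proposition}

The hypothesis covers the logistic, squared and polynomial hinge losses with
any positive margin shift. The example is a cycle with one heavier edge.

\begin{proof}
On $\{0,\dots,K\}$, give mass $\frac1{K+2}$ to each pair $(j,j-1)$ and mass
$\frac2{K+2}$ to $(0,K)$. The function $h(j)=j$ violates only the last pair.
For $h\in\sH_K$, put $d=(h(K)-h(0))/K\in[-1,1]$. By Jensen's inequality, $K+2$
times the surrogate risk is at least $g(d)=K\Phi(d)+2\Phi(-Kd)$. Equality holds
for $h(j)=dj$, and only for its translates if $\Phi$ is strictly convex. Since
$g$ is convex and $g'(0)=-K\Phi'(0)>0$, its minimizers on $[-1,1]$ are
negative. They reverse all $K$ pairs $(j,j-1)$.
\end{proof}

\section{Rounding Complex Scores}
\label{sec:rounding}

\subsection{A Dimension-Free Linear Bound}

A purely imaginary complex score comes from a real function and so defines an
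order. The next theorem shows that this degrades only linearly with the real
part.

\begin{theorem}[Linear rounding]
\label{th:linear}
A randomized polynomial-time algorithm maps each complex score $Z$ to an order
$h$ such that, for every pair with $\Im Z(u,v)>0$,
\[
\PP\bigl(h(u)\leq h(v)\bigr)\leq C\,\frac{\Re Z(u,v)}{\Im Z(u,v)} .
\]
\end{theorem}

A field at $u$ is roughly the field at $v$ turned counterclockwise. Its phase
is therefore a good score, except that it wraps around. We refine an ordered
partition so that the current field is nearly constant on each cell, where no
wrapping can occur. To localize the next field, we cut along small
perturbations of the current phase. Every cut is then biased in the correct
direction.

\begin{proof}
\emph{Construction.} Let $t_j=2^jt_0$. Independently for each $j\geq0$, let
$G_j(u)\in\Cset^2$ consist of two independent fields of rate $t_j$, and set
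$\xi_j=G_j/|G_j|$. For a pair with $Z(u,v)=p+iq$, put
\[
s_j=t_jq,\qquad\nu_j=|\xi_j(u)-e^{is_j}\xi_j(v)| .
\]
Use \eqref{eq:field} with $u$ and $v$ exchanged, together with
$\bigl|a/|a|-b/|b|\bigr|\leq2|a-b|/|b|$. This gives
$\nu_j\leq2\sqrt{e^{2t_jp}-1}\,|g|/|G_j(v)|$. In real dimension four,
$\E|G_j(v)|^{-3}$ is finite. Hence
\begin{equation}
\label{eq:moment}
\E[\nu_j^3]\leq C(t_jp)^{3/2}\qquad\text{whenever }t_jp\leq1 .
\end{equation}
Choose $t_0$ with $t_0\max|Z|=cn^{-4}$; the case $Z=0$ is trivial. For small
$c$, Markov's inequality and a union bound show that $\xi_0(V)$ has diameter at
most $1/4$ with probability at least $1/2$. Redraw $G_0$ until this happens.
The constant in \eqref{eq:moment} at most doubles.

Start from the single cell $V$. At the start of stage $j$, the map $\xi_j$ has
diameter at most $1/4$ on each cell. In each cell, pick a value $\xi^\circ$ of
$\xi_j$ and define
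\[
f_0(u)=\Im\langle\xi_j(u),\xi^\circ\rangle,
\qquad
f_k(u)=f_0(u)+\tfrac18x_k(\xi_{j+1}(u))\quad(1\leq k\leq4),
\]
where $x_1,\dots,x_4$ are the real coordinates of $\Cset^2$. Draw fresh uniform
$U_0,\dots,U_4\in[0,1]$. Split the cell according to the labels
$(\lfloor128f_k(u)+U_k\rfloor)_{0\leq k\leq4}$, and order the pieces
lexicographically. On each piece, every $x_k(\xi_{j+1})$ varies by at most
$16/128$. So $\xi_{j+1}$ has diameter at most $1/4$ there, as required. Stop
after a stage at which $s_j>1/4$ for all pairs with $q>0$, and break the
remaining ties. The number of stages is polynomial in the input length.

\emph{Analysis.} Fix a pair with $q>0$. We may assume that $\delta=p/q\leq1$.
Let $j^*$ be the stage with $s_{j^*}\in(1/4,1/2]$. Suppose that $u$ and $v$
share a cell at a stage $j\leq j^*$. For $0\leq s\leq s_j$, we have
$|e^{is}\xi_j(v)-\xi^\circ|\leq3/4$, so
\[
\frac{d}{ds}\Im\langle e^{is}\xi_j(v),\xi^\circ\rangle
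=\Re\langle e^{is}\xi_j(v),\xi^\circ\rangle\geq\frac12 .
\]
Thus $f_0(u)-f_0(v)\geq s_j/2-\nu_j$. Also
$|\xi_{j+1}(u)-\xi_{j+1}(v)|\leq2s_j+\nu_{j+1}$. With
$\Lambda_j=\nu_j+\nu_{j+1}$, it follows that
\[
f_k(u)-f_k(v)\geq s_j/4-\Lambda_j\qquad(0\leq k\leq4).
\]
Over the fresh shifts, some coordinate of the label of $u$ is below that of $v$
with probability at most $640(\Lambda_j-s_j/4)_+$. If $\Lambda_{j^*}\leq1/32$,
the pair is separated by the end of stage $j^*$. By \eqref{eq:moment},
$\E[\Lambda_j^3]\leq C(\delta s_j)^{3/2}$. Since
$(\Lambda-s/4)_+\leq\min\{\Lambda,16\Lambda^3/s^2\}$, we obtain
\[
\PP\bigl(h(u)\leq h(v)\bigr)
\leq C\delta^{3/2}
+C\sum_{j\leq j^*}\min\bigl\{(\delta s_j)^{1/2},\ \delta^{3/2}s_j^{-1/2}\bigr\}.
\]
Splitting the sum at $s_j=\delta$ gives two geometric series, each $O(\delta)$.
\end{proof}

\subsection{Gaussian Rules}

To reach the exact constant $\rho$, we study arbitrary functions of Gaussian
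fields. The same objects will arise in the lower bound.

\begin{definition}[Gaussian rule]
A \emph{Gaussian rule} consists of finitely or countably many rates $t_k>0$ and
a measurable map $F$ from complex sequences $(x_k)$ to probability vectors on a
finite set of integer labels. For $\Re z>0$, set
\[
\err_F(z)=\E\sum_{a\leq b}F_a(X)F_b(Y).
\]
Here the $(X_k,Y_k)$ are independent jointly Gaussian pairs with standard
marginals and $\E[Y_k\ov{X_k}]=e^{-t_kz}$.
\end{definition}

To apply a rule to $Z$, draw independent fields $G_k$ of rates $t_k$. Then let
each item $u$ independently draw its label $h(u)$ from $F((G_k(u))_k)$. When
$\Re Z(u,v)>0$, this gives
\begin{equation}
\label{eq:apply}
\PP\bigl(h(u)\leq h(v)\bigr)=\err_F(Z(u,v)).
\end{equation}

\begin{lemma}[Universal Lipschitz bound]
\label{lem:lipschitz}
For every Gaussian rule and every $p>0$,
\[
|\err_F(p+iq)-\err_F(p+iq')|\leq7|q-q'|/p .
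\]
\end{lemma}

The point is that the constant is independent of the rates, the dimension and
the number of labels.

\begin{proof}
The conditional expectations of $F$ on its first $N$ coordinates are Gaussian
rules converging to $F$ in $L^1$. We may therefore assume there are finitely
many coordinates. Write
\[
X_k=r_kW_k+s_kg_k,\qquad Y'_k:=e^{it_kq}Y_k=r_kW_k+s_kg'_k,
\]
where $r_k^2=e^{-t_kp}$, $s_k^2=1-r_k^2$, and $W,g,g'$ are independent and
standard. The $q$-derivative of the log-density of $(X_k,Y_k)$ is
$2t_kr_k^2\Im(X_k\ov{Y'_k})/(1-r_k^4)$. Given $(X,Y)$, the means of $g_k$ and
$g'_k$ are
\[
\frac{s_k(X_k-r_k^2Y'_k)}{1-r_k^4}
\qquad\text{and}\qquad
\frac{s_k(Y'_k-r_k^2X_k)}{1-r_k^4},
\]
and their covariance is real. Hence
$\E[\Im(g_k\ov{g'_k})\mid X,Y]=s_k^2\Im(X_k\ov{Y'_k})/(1-r_k^4)$. Let $a$ and
$b$ be labels drawn independently from $F(X)$ and $F(Y)$. Then
\[
\partial_q\err_F(p+iq)=\E\bigl[B(g,g')1_{a\leq b}\bigr],
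\qquad
B(g,g')=\sum_k\frac{2t_k}{e^{t_kp}-1}\Im(g_k\ov{g'_k}).
\]
The real bilinear form $B$ has operator norm at most $2/p$.

Condition on $W$, which makes $(g,a)$ and $(g',b)$ independent. Put $a^*=a-U/2$
and $b^*=b+U'/2$ with independent uniform $U,U'\in(0,1)$. Let $H$ be the
average of the distribution functions of $a^*$ and $b^*$. Almost surely,
$a\leq b$ if and only if $H(a^*)<H(b^*)$. This event is the disjoint union of
the events $E_I\cap E'_I$ over dyadic intervals $I\subseteq[0,1)$. Here $E_I$
says that $H(a^*)$ is in the left half of $I$, and $E'_I$ that $H(b^*)$ is in
the right half. Each has probability at most $|I|$, since the laws of $H(a^*)$
and $H(b^*)$ average to the uniform law.

H\"older's inequality, applied in each real unit direction, gives
$|\E[g1_E]|\leq\PP(E)^{3/4}$ for every event $E$. Therefore
\[
\Bigl|\sum_IB\bigl(\E[g1_{E_I}],\E[g'1_{E'_I}]\bigr)\Bigr|
\leq\frac2p\sum_{j\geq0}2^j2^{-3j/2}<\frac7p .
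\]
Average over $W$ and integrate in $q$.
\end{proof}

\begin{lemma}[Rounding a window of scales]
\label{lem:window}
Fix $\alpha\in(0,1)$ and $\eta>0$. For each $A\geq2$, there are a common rate
$t\leq1/2$ and a random map $F\colon\Cset^N\to\{0,\dots,M-1\}$, with
$\log M=O_{\alpha,\eta}(A^3)$, such that
\[
\E_F[\err_F(z)]\leq\rho(\alpha)+\eta+7\dev_\alpha(z)
\qquad\text{whenever }1\leq\Re z\leq A .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lipschitz}, it suffices to treat $\dev_\alpha(z)=0$. Choose
$\zeta$ so that all $(\alpha,\zeta)$-aligned distributions have
$\sR^*\leq\rho(\alpha)+\eta/2$. Let $t=\kappa/A$. Then
$1-e^{-tz}=tz(1+O_\alpha(\kappa))$ and $|tz|\geq t$. For small
$\kappa=\kappa(\alpha,\zeta)$, every number within $\kappa t$ of $1-e^{-tz}$
therefore has $\dev_\alpha\leq\zeta$.

By Chebyshev's inequality, some $N=O_{\alpha,\eta}(A^2)$ ensures that
$\langle Y/|Y|,X/|X|\rangle$ is within $\kappa t/2$ of $e^{-tz}$ with
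probability at least $1-\eta/2$. Take a $(\kappa t/4)$-net of the unit sphere
of $\Cset^N$, of size $M\leq(C/(\kappa t))^{2N}$. Let $\xi(x)$ be a net point
nearest to $x/|x|$. With probability at least $1-\eta/2$,
\[
\dev_\alpha\bigl(1-\langle\xi(Y),\xi(X)\rangle\bigr)\leq\zeta .
\]
By \eqref{eq:examples}, every distribution on pairs of net points satisfying
this inequality is $(\alpha,\zeta)$-aligned. The minimax theorem yields one
random order of the net that reverses each such pair with probability at most
$\rho(\alpha)+\eta/2$. Let $F(x)$ be the position of $\xi(x)$ in this order.
\end{proof}

\subsection{Optimal Rounding at All Scales}

We would like to combine windows lexicographically. This requires a coarse
window to give \emph{equal} labels to a pair at a much finer scale. Any loss
polynomial in $A$, such as a factor $\log M$, would waste a constant fraction
of the scales. The following selection procedure loses only $\log\log M$.

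Call non-decreasing maps $Q,Q'\colon\Rset\to\{0,\dots,M-1\}$ \emph{$d$-close}
if $Q(s-d)\leq Q'(s)\leq Q(s+d)$ for all $s$. This relation is symmetric.

\begin{lemma}[Stable selection]
\label{lem:select}
There is a random map $\Sel$ with $Q(-1)\leq\Sel(Q)\leq Q(1)$ such that, for
all $d$-close $Q$ and $Q'$,
\[
\PP\bigl(\Sel(Q)\neq\Sel(Q')\bigr)\leq Cd\log\log(M+16).
\]
\end{lemma}

The proof adapts the prefix recursion of~\cite{BNSV}.

\begin{proof}
Say that a procedure has \emph{cost} $L$ if the disagreement probability is at
most $Ld$. Returning $Q(U)$, for $U$ uniform on $[-1,1]$, has cost $M$: a
disagreement requires $U$ to be within $d$ of a jump of $Q$. We show that cost
$L$ for $\lceil\log_2M\rceil+1$ labels gives cost $8L+6$ for $M$ labels. Two
applications then prove the lemma. We may assume $d\leq1/4$.

A dyadic block of \emph{height} $l$ is a set $\{a2^l,\dots,(a+1)2^l-1\}$. For
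$w\geq0$, let $I(w)=[Q(-w),Q(w)]$, and let $J(w)$ be the smallest dyadic block
containing the integers of $I(w)$. Let $\ell(s)$ be the height of
$J(\max\{0,(3+s)/8\})$. Use primes for the same objects built from $Q'$. We
have $I'(w)\subseteq I(w+d)$ and $I(w)\subseteq I'(w+d)$. So $\ell$ and $\ell'$
are non-decreasing and $8d$-close.

Apply the smaller procedure to $\ell$, and let $J$ be the block of the selected
height that contains $Q(0)$. Then $J(1/4)\subseteq J\subseteq J(1/2)$. The two
runs select the same height except with probability $8Ld$. In that case they
select the same block, because $Q'(0)\in I(1/4)$.

Consider three candidates: the two endpoints of $J$, and the last point of its
left half if $|J|>1$. One of them lies in $I(1/2)$. Indeed, if an endpoint of
$I(1/2)$ is outside $J$, then the corresponding endpoint of $J$ works.
Otherwise $J=J(1/2)$, so either $J$ is a singleton or $I(1/2)$ meets both of its
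halves. Draw $W$ uniformly from $[1/2,1]$ and return the smallest candidate in
$I(W)$. A given candidate lies in exactly one of $I(W)$ and $I'(W)$ with
probability at most $2d$. This adds at most $6d$.
\end{proof}

\begin{theorem}[Optimal rounding]
\label{th:optimal}
For each $\alpha\in(0,1)$ and $\eta>0$, a randomized polynomial-time algorithm
maps each complex score $Z$ to an order $h$ such that, for all $u\neq v$,
\[
\PP\bigl(h(u)\leq h(v)\bigr)\leq\rho(\alpha)+\eta+7\dev_\alpha(Z(u,v)).
\]
\end{theorem}

In each window, we add noise to give every item a distribution of labels, and
then select a quantile of that distribution. Distant items use independent
quantiles, which reproduces the rule of Lemma~\ref{lem:window}. Nearby items
use the same quantile and, by stable selection, receive the same label.

\begin{proof}
We prove the bound with $7\eta$ in place of $\eta$, for $\eta<1/2$. The
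constant $A$ is chosen last. Implied constants may depend on $\alpha$ and
$\eta$, and $o(1)$ refers to $A\to\infty$, uniformly in $Z$ and $n$. Take
$t,N,M$ and the law of $F$ from Lemma~\ref{lem:window}. These are objects of
constant size and are built into the algorithm. For $\Re w\geq0$ and
$x\in\Cset^N$, write
\[
T_wx=e^{-tw}x+\sqrt{1-e^{-2t\Re w}}\;g,
\]
with $g$ a fresh standard Gaussian vector. Then $T_wT_zx$ has the law of
$T_{w+z}x$.

\emph{Construction.} Draw $U$ uniformly from $[0,1]$. Level $j\in\Zset$ uses
the score $Z_j=Z/A^{j+U}$. Keep only the levels at which some pair has
$\Re Z_j\in[1,A)$. There are at most $n^2$ of them. Independently at each kept
level, do the following.
\begin{enumerate}
\item Draw $F$ and $N$ independent fields of rate $t$, giving
$G(u)\in\Cset^N$. Let $\mu_u$ be the law of $F(T_wG(u))$ given $F$ and $G$,
where $w$ is uniform on the square $[1,2]+i[0,1]$.
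\item For each $u$, draw $\lceil n^4A^2\rceil$ independent samples from
$\mu_u$. Let $Q_u$ be their empirical quantile function on $(0,1]$, extended by
$0$ on the left and by $M-1$ on the right.
\item Draw $\lceil\log_2(1/\eta)\rceil$ further fields of rate $1$, and group
the items by the signs of their real parts. Give each group an independent
uniform number in $[0,1]$. Let $\sigma(u)$ be the number of the group of $u$.
\item Give $u$ the label $\Sel\bigl(s\mapsto Q_u(\sigma(u)+\eta s)\bigr)$,
using the same draw of $\Sel$ for all items.
\end{enumerate}
Order the items lexicographically by their labels, starting from the largest
$j$.

Fix a pair. We may assume $\dev_\alpha(Z(u,v))\leq1$, so that
$|Z(u,v)|=O(\Re Z(u,v))$. With probability $1-2\eta$ over $U$, some level $j$
has $\Re Z_j(u,v)\in[A^\eta,A^{1-\eta}]$. Condition on such a $U$.

\emph{Level $j$.} Put $z=Z_j(u,v)$. The two items share a group with
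probability at most $\eta+o(1)$. Otherwise $\sigma(u)$ and $\sigma(v)$ are
independent and uniform. The label of $u$ is at least $Q_u(\sigma(u)-\eta)$,
and that of $v$ is at most $Q_v(\sigma(v)+\eta)$. Shifting a uniform variable
by $\eta$ changes its law by $\eta$ in total variation. A uniformly chosen
sample from step~2 has law $\mu_u$. So the label of $u$ fails to exceed that of
$v$ with probability at most
\[
3\eta+o(1)+\PP\bigl(F(T_wG(u))\leq F(T_{w'}G(v))\bigr)
=3\eta+o(1)+\E\bigl[\err_F(z+\ov w+w')\bigr],
\]
where $w$ and $w'$ are independent. The parameter $z+\ov w+w'$ has real part in
$[1,A]$ and deviation at most $\dev_\alpha(z)+o(1)$. By
Lemma~\ref{lem:window}, the failure probability is at most
$\rho(\alpha)+4\eta+7\dev_\alpha(z)+o(1)$.

\emph{Coarser levels.} At level $j+k$ with $k\geq1$, put $z=Z_{j+k}(u,v)$. Then
$|z|=O(A^{1-\eta-k})$, which is at most $1$ for large $A$. Let $d_{\rm Kol}$
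denote the supremum distance between distribution functions. We claim that
\begin{equation}
\label{eq:kolmogorov}
\E[d_{\rm Kol}(\mu_u,\mu_v)]\leq C|z|^{1/3}.
\end{equation}
Condition on $F$ and on $G(u)=x$. By \eqref{eq:field}, $G(v)$ has the law of
$T_zx$. For a measurable set $B$, let $\varphi(y)=\PP(T_wy\in B)$, where $w$ is
uniform on the square. The noise in $T_w$ has variance at least $t$, so
$\varphi$ is $t^{-1/2}$-Lipschitz. The Gaussian Poincar\'e inequality gives
$\operatorname{Var}\varphi(T_zx)\leq\Re z$. Moreover,
$\E[\varphi(T_zx)]=\PP(T_{w+z}x\in B)$. This is within $2|z|$ of $\varphi(x)$,
because the laws of $w$ and $w+z$ are that close in total variation. Thus
\[
\E\bigl[(\varphi(G(v))-\varphi(x))^2\bigr]\leq5|z| .
\]
Apply this to the sets $\{F\leq a_l\}$ and $\{F<a_l\}$, where $a_l$ is the
$l/m$-quantile of $\mu_u$ and $1\leq l\leq m$. These sets are fixed by the
conditioning. The distance $d_{\rm Kol}$ exceeds the largest of the $2m$
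discrepancies by at most $1/m$. So its mean is at most $1/m+\sqrt{10m|z|}$.
Taking $m=\lceil|z|^{-1/3}\rceil$ proves \eqref{eq:kolmogorov}.

By the Dvoretzky--Kiefer--Wolfowitz inequality, passing to the empirical
distributions adds $O(1/(n^2A))$ to the expected distance. Distributions at
distance $d$ have $d$-close quantile functions. If $u$ and $v$ share a group,
the two inputs to $\Sel$ are then $(d/\eta)$-close. They lie in different
groups with probability $O(|z|^{1/2})$. By Lemma~\ref{lem:select}, their labels
differ with probability
\[
O(\log A)\bigl(|z|^{1/3}+1/(n^2A)\bigr).
\]
The sum over all kept coarser levels is $O(A^{-\eta/3}\log A)=o(1)$.

The total failure probability is at most
$\rho(\alpha)+6\eta+7\dev_\alpha(Z(u,v))+o(1)$. Choose $A$ so that the last
term is at most $\eta$.
\end{proof}

\section{Analysis of the Computational Profile}
\label{sec:profile}

We now determine the shape of $\rho$. Most of the bounds follow from
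Section~\ref{sec:rounding} and from directed cycles. The advantage at small
angles comes from comparing quadrants across scales.

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
\emph{Monotonicity and continuity.} Let $\alpha'<\alpha$. Replacing $Z$ by
$Z^{\alpha'/\alpha}$ turns $(\alpha,\zeta)$-alignment into
$(\alpha',\zeta')$-alignment, with $\zeta'\to0$ as $\zeta\to0$. Hence
$\rho(\alpha)\leq\rho(\alpha')$. Applying Theorem~\ref{th:optimal} with
parameter $\alpha$ to $(\alpha',\zeta)$-aligned distributions gives
$\rho(\alpha')\leq\rho(\alpha)+7|\tan\theta_\alpha-\tan\theta_{\alpha'}|$.

\emph{Bounds in terms of $1-\alpha$.} Theorem~\ref{th:linear} gives
$\rho(\alpha)\leq\min\{1/2,C\cot\theta_\alpha\}\leq C'(1-\alpha)$. For the
lower bound, let $m=\lceil2/(1-\alpha)\rceil$, and let $\sD$ be uniform on the
pairs $(j+1,j)$ in $\Zset/m\Zset$. Then $\sR^*(\sD)=1/m$. The second score in
\eqref{eq:examples}, with $\xi(j)=e^{2\pi ij/m}$, has argument $\pi/2-\pi/m$ on
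these pairs. So $\rho(\alpha)\geq\rho(1-2/m)\geq1/m\geq(1-\alpha)/3$.

\emph{Upper bound on the advantage.} At $z=1$, the pair $(X,Y)$ is
exchangeable, so $\err_F(1)\geq1/2$ for every rule. Lemma~\ref{lem:window} then
gives $1/2\leq\rho(\alpha)+7\tan\theta_\alpha$. For $\alpha\leq1/2$, use
$\tan\theta_\alpha\leq2\alpha$. For larger $\alpha$ the claim is trivial.

\emph{Lower bound on the advantage.} For each $j\in\Zset$, draw an independent
field $G_j$ of rate $t_j=2^j$. Label each item by the quadrant of $G_j$,
numbered $0,1,2,3$ counterclockwise. A pair with score $z$ receives different
labels with probability at most $C\sqrt{t_j|z|}$. Almost surely, all labels
agree for all sufficiently negative $j$. We may therefore order the items
lexicographically, starting from $j=-\infty$.

Fix a pair with $z=p+iq$ of argument $\theta\in(0,\pi/4]$. Its labels almost
surely differ at some $j$. Let $P_k$ be the probability that, at scale $j$, the
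label of $u$ minus that of $v$ is $k$ modulo $4$. By invariance under
multiplication by $i$, the label of $v$ is uniform given this difference. So
the probability of a correct strict comparison, minus that of an incorrect one,
is $b_j=(P_1-P_3)/2$. Put
$\chi=(\operatorname{sign}\Re G_j+i\operatorname{sign}\Im G_j)/\sqrt2$. Then
$P_1-P_3=\E[\Im(\chi(u)\ov{\chi(v)})]$. The arcsine formula for Gaussian signs
gives
\[
b_j=\frac1\pi\arcsin\bigl(e^{-t_jp}\sin(t_jq)\bigr).
\]
Let $a_j$ be the probability that all earlier labels of the pair agree. By
independence,
\[
1-2\,\PP\bigl(h(u)\leq h(v)\bigr)=\sum_ja_jb_j .
\]
For a small universal $c_0\leq1$, the index with $t_j|z|\in(c_0/2,c_0]$ has
$a_j\geq1/2$ and contributes at least $c\theta$. A negative term has
$t_jq>\pi$, and hence $t_jp>\pi\cot\theta$. Since $|b_j|\leq e^{-t_jp}/2$, the
negative terms total at most $e^{-\pi\cot\theta}$ in absolute value. For
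$\theta$ below a universal constant, the sum is thus at least $c\theta/2$. This
proves $1/2-\rho(\alpha)\geq c\alpha$ for small $\alpha$. Monotonicity extends
the bound to all $\alpha$, with a smaller $c$.
\end{proof}

\section{Approximate \texorpdfstring{$\sH$}{H}-Consistency via the Fractional
Hinge}
\label{sec:hinge}

Raising score differences to a power $\beta<1$ limits the cost of a violation,
but it destroys convexity in $h$. However, $(i(h(u)-h(v)))^\beta$ is a complex
score, and complex scores form a convex cone. We optimize over that cone.

\begin{definition}[Fractional hinge]
For $\beta\in(0,1]$, let $\ell_\beta(z)$ be the distance from $z\in\Cset$ to
the half-line $\{re^{i\theta_\beta}\colon r\geq1\}$. Set
\[
\sR_\beta(Z)=\E\Bigl[\ell_\beta\Bigl(\frac{Z(u,v)}{\gamma(u,v)^\beta}\Bigr)\Bigr].
\]
Let $\sZ$ be the set of complex scores with $|Z(u,v)|\leq(K\gamma(u,v))^\beta$
for all $u\neq v$, and let $\sR_\beta^*(\sZ)=\min_{Z\in\sZ}\sR_\beta(Z)$.
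\end{definition}

The loss is convex, and minimizing it over $\sZ$ is a semidefinite program of
size polynomial in $n$. For $\beta=1$ and $Z(u,v)=i(h(u)-h(v))$, it is the
ordinary hinge $(1-(h(u)-h(v))/\gamma(u,v))_+$.

\begin{theorem}[Consistency bounds for the fractional hinge]
\label{th:consistency}
Let $\beta\in(0,1)$ and $\eta>0$. For any $\sD$, $\gamma$, $K$ and $Z\in\sZ$,
put
\[
\mathcal E(Z)=\sR_\beta(Z)-\sR_\beta^*(\sZ)+2K^\beta\,\sR_\gamma^*(\sH_K).
\]
The roundings of Theorem~\ref{th:optimal} (with parameter $\beta$) and of
Theorem~\ref{th:linear} satisfy, respectively,
\[
\E[\sR(h)]\leq\rho(\beta)+\eta+\frac{14}{\cos^2\theta_\beta}\,\mathcal E(Z)
\qquad\text{and}\qquad
\E[\sR(h)]\leq C\bigl(1-\beta+\mathcal E(Z)\bigr).
\]
\end{theorem}

We lift the best real scoring function to bound $\sR_\beta^*(\sZ)$. We then
show that a small loss forces the correct angle.

\begin{proof}
For $h\in\sH_K$, the score $(i(h(u)-h(v)))^\beta$ belongs to $\sZ$. Its loss is
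zero on pairs that meet the margin, and at most $1+K^\beta$ on the others. Thus
$\sR_\beta^*(\sZ)\leq2K^\beta\sR_\gamma^*(\sH_K)$, and so
$\sR_\beta(Z)\leq\mathcal E(Z)$.

Fix a pair. Write $Z(u,v)/\gamma(u,v)^\beta=p+iq$, and let $\ell$ be its loss
and $\theta=\theta_\beta$. If $\ell\leq\frac12\cos\theta$, then
$p\geq\frac12\cos\theta$ and $|q-p\tan\theta|\leq\ell/\cos\theta$. Hence
$7\dev_\beta(p+iq)\leq14\ell/\cos^2\theta$. If $\ell>\frac12\cos\theta$, then
$14\ell/\cos^2\theta\geq1$. Averaging Theorem~\ref{th:optimal} over pairs gives
the first bound.

For the second, we may assume $\beta\geq1/2$ and $\ell\leq1/4$. For some
$r\geq1$, we have $p\leq r\cos\theta+\ell$ and
$q\geq r\sin\theta-\ell\geq r/3$. So $p/q\leq3(\cos\theta+\ell)$. Apply
Theorem~\ref{th:linear} and use $\cos\theta\leq\frac\pi2(1-\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
By continuity, choose $\beta<\alpha$ with $\rho(\beta)\leq\rho(\alpha)+\eta$.
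Minimize the fractional hinge on $m$ samples, to accuracy
$\eta\cos^2\theta_\beta/14$, and round by Theorem~\ref{th:optimal}. The
empirical value of $\sR_\gamma^*(\sH_K)$ has mean at most $K^{-\alpha}$. By
Theorem~\ref{th:consistency}, the expected empirical ranking error is at most
\[
\rho(\alpha)+3\eta+28K^{\beta-\alpha}/\cos^2\theta_\beta .
\]
The last term is at most $\eta$ for large $K$. The events $h(u)\leq h(v)$ are
homogeneous halfspaces in $\Rset^n$, evaluated at differences of basis vectors.
They have VC dimension at most $n$. The expected uniform deviation between
empirical and true errors is therefore at most $C\sqrt{n/m}$. Take
$m=O(n/\eta^2)$ and rescale $\eta$.
\end{proof}

The rounding of Theorem~\ref{th:optimal} has a very large dependence on
$\alpha$ and $\eta$. The rounding of Theorem~\ref{th:linear} has no such
parameters, and it gives a bound at finite $K$.

\begin{corollary}[Non-asymptotic guarantee]
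\label{cor:finite}
Let $K\geq16$ and $\e\geq1/K$. Given $K$, $\e$, $\gamma$ and $m$ samples from a
distribution with $\sR_\gamma^*(\sH_K)\leq\e$, a polynomial-time learner
achieves
\[
\E[\sR(h)]\leq C\,\frac{\log(K\e\log K)}{\log K}+C\sqrt{\frac nm}.
\]
\end{corollary}

\begin{proof}
Set $1-\beta=\log(K\e\log K)/\log K$. If $\beta\leq0$, the claim is trivial.
Otherwise $K^\beta\e=1/\log K\leq1-\beta$. Repeat the preceding proof with
accuracy $1/\log K$ and the second bound of Theorem~\ref{th:consistency}.
\end{proof}

At noise $2/K$, the surrogates of Proposition~\ref{prop:negative} can have error
tending to $1$. With enough samples, the fractional hinge has error
$O(\log\log K/\log K)$ on every distribution with that noise level.

\paragraph{Equicontinuous classes on infinite domains.}
Let the margin $\gamma$ be constant, and consider $L$-Lipschitz functions whose
differences are at most $K\gamma$. Suppose we are given a $\gamma/(4L)$-net of
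size $n$. Moving each item to a nearest net point retains margin $\gamma/2$ on
every pair that had margin $\gamma$, so $K$ is replaced by $2K$. Pairs that
collapse to one point already violated the margin and may be discarded. By the
continuity of $\rho$, part (a) of Theorem~\ref{th:main} holds for such classes,
with $n$ the size of the net.

\section{Optimality among Efficient Algorithms}
\label{sec:hardness}

\subsection{Tools}

\paragraph{Unique Games.}
An instance is a biregular bipartite graph with a permutation $\pi_{ab}$ of
$\{1,\dots,R\}$ on each edge $(a,b)$. A labeling $\lambda$ satisfies the edge
if $\lambda(a)=\pi_{ab}(\lambda(b))$. The value is the largest fraction of
edges that can be satisfied. The Unique Games Conjecture~\cite{Khot} states
that for every $\delta>0$ there is an $R$, which may be taken arbitrarily
large, for which distinguishing value at least $1-\delta$ from value at most
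$\delta$ is NP-hard. A proof has been announced in~\cite{OAI}. We give a
polynomial-time reduction from this problem for all small enough $\delta$.

\paragraph{Noise and influences.}
Let $\Omega=\{0,\dots,K-1\}$ carry the uniform measure. The influence of
coordinate $j$ on $f\colon\Omega^R\to\Rset$ is $\E[\operatorname{Var}_{x_j}f]$.
Let $S_\nu$ be the operator that resamples each coordinate with probability
$\nu>0$. If $0\leq f\leq1$, the influences of $S_\nu f$ sum to at most $1/\nu$.
By hypercontractivity \cite[Chapter~10]{OD}, there is $\kappa=\kappa(K,\nu)>0$
such that
\begin{equation}
\label{eq:hyper}
\E[(S_\nu f)^2]\leq(\E f)^{1+\kappa}\qquad\text{whenever }0\leq f\leq1 .
\end{equation}

\paragraph{Invariance principle.}
We use the vector-valued form~\cite[Section~3]{IM} of the principle
of~\cite{MOO}. Let $1,\phi_1,\dots,\phi_{K-1}$ be a real orthonormal basis on
$\Omega$. Each function on $\Omega^R$ is a multilinear polynomial in the
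variables $\phi_l(x_j)$, with at most one variable for each $j$ in every
monomial. Fix a law on $\Omega^2$ with uniform marginals, a Lipschitz function
$\Psi$ on $\Rset^{2M}$, and $\nu,\eta>0$. Then there is $\tau>0$, independent
of $R$, with the following property. Let $f\colon\Omega^R\to[0,1]^M$, and
suppose that all influences of all components of $P=S_\nu f$ are at most
$\tau$. Let the $(x_j,y_j)$ be independent with the given law. Replace the
vectors $(\phi_l(x_j),\phi_l(y_j))_l$ by independent centered Gaussian vectors
with the same covariance. Then $\E[\Psi(P(x),P(y))]$ changes by at most $\eta$.

\subsection{A Test from Stable Laws}

The test moves each coordinate forward on a circle by a small positive
$\beta$-stable step. A single coordinate ranks such pairs correctly unless it
wraps around. The Fourier modes of the step have correlations $e^{-tz}$ with
$\arg z=\theta_\beta$. An order with no influential coordinate therefore
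yields a Gaussian rule, and no such rule beats $\rho(\beta)$.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
We prove the claim with $13\eta$ in place of $\eta$. Choose
$\beta\in(\alpha,1)$ with $\rho(\beta)\geq\rho(\alpha)-\eta$. Fix a
$(\beta,\eta)$-aligned distribution $\sD_0$, with score $Z$, such that
$\sR^*(\sD_0)\geq\rho(\beta)-\eta$. For each pair $\omega$ in its support, let
$z_\omega=r_\omega e^{i\theta_\beta}$ have the same real part as $Z(\omega)$.
By Lemma~\ref{lem:lipschitz} and \eqref{eq:apply}, every Gaussian rule
satisfies
\begin{equation}
\label{eq:barrier}
\E_\omega[\err_F(z_\omega)]
\geq\E_\omega[\err_F(Z(\omega))]-7\eta
\geq\sR^*(\sD_0)-7\eta
\geq\rho(\alpha)-9\eta .
\end{equation}

\emph{One coordinate.} Let $S>0$ be the one-sided stable variable with
$\E[e^{-sS}]=e^{-s^\beta}$ for $\Re s\geq0$. Set
\[
\mu=K^{-(\alpha+\beta)/2},\qquad
\sigma_\omega=(\mu r_\omega)^{1/\beta},\qquad
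t_k=\mu(2\pi k)^\beta .
\]
Let $\tilde y$ be uniform on $[0,1)$, and let
$\tilde x=\tilde y+\sigma_\omega S\bmod1$. For integers $k\geq1$,
\begin{equation}
\label{eq:fourier}
\E\bigl[e^{2\pi ik(\tilde y-\tilde x)}\bigr]=e^{-t_kz_\omega}.
\end{equation}
Let $\mathcal L_\omega$ be the law of
$(\lfloor K\tilde x\rfloor,\lfloor K\tilde y\rfloor)$. Its marginals are
uniform. The first digit exceeds the second unless the sum wraps around or
$\sigma_\omega S<1/K$. These two events have probabilities at most
\[
\E[\min\{1,\sigma_\omega S\}]\leq2\E[1-e^{-\sigma_\omega S}]\leq2\mu r_\omega
\qquad\text{and}\qquad
\E[e^{1-K\sigma_\omega S}]=e^{1-\mu r_\omega K^\beta}.
\]
The finitely many $r_\omega$ do not depend on $K$. So for large $K$, the sum of
these bounds is at most $\nu:=K^{-\alpha}/10$.

\emph{Reduction.} The items are the pairs $(b,x)$, where $b$ is a right vertex
and $x\in\Omega^R$. To generate a comparison, draw a left vertex $a$, two
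independent neighbors $b$ and $b'$, and $\omega\sim\sD_0$. Draw
$(x,y)\sim\mathcal L_\omega^{\otimes R}$. Independently resample each
coordinate of $x$ and of $y$ with probability $\nu$, obtaining $x'$ and $y'$.
Declare that $(b,x'\circ\pi_{ab})$ is preferred to $(b',y'\circ\pi_{ab'})$,
where $(x\circ\pi)_j=x_{\pi(j)}$. For now, the two items may coincide.

\emph{Completeness.} If $\lambda$ satisfies a $1-\delta$ fraction of the edges,
take $h(b,x)=x_{\lambda(b)}$. This function lies in $\sH_K$. Its margin error
is at most $2\delta+3\nu\leq K^{-\alpha}/2$, provided $\delta\leq\nu$.

\emph{Soundness.} Suppose the value is at most $\delta$. Let $h$ be any scoring
function, and refine it to a linear order. Choose $M$ with
$(2/M)^\kappa\leq\eta$. Given $a$, both items have the same marginal law, and
its atoms have mass at most $K^{-R}\leq1/M$. Cut the order into consecutive,
possibly empty, intervals $I_{a,1}<\dots<I_{a,M}$, each of mass at most $2/M$
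under this law. Put
\[
f_{a,s}(x)=\PP_b\bigl((b,x\circ\pi_{ab})\in I_{a,s}\bigr),
\qquad
P_{a,s}=S_\nu f_{a,s}.
\]
By Cauchy--Schwarz and \eqref{eq:hyper}, we have
$\sum_s\E[P_{a,s}(x)P_{a,s}(y)]\leq\eta$. So, given $a$, the preferred item is
strictly lower in the order with probability at least
\begin{equation}
\label{eq:buckets}
\E\sum_{s\leq s'}P_{a,s}(x)P_{a,s'}(y)-\eta .
\end{equation}
Let $\Pi$ be the Euclidean projection onto the probability simplex, and let
$\Psi(p,p')=\sum_{s\leq s'}\Pi(p)_s\Pi(p')_{s'}$. Take $\tau$ from the
invariance principle, small enough for all the laws $\mathcal L_\omega$. Call
$a$ \emph{regular} if all influences of all $P_{a,s}$ are at most $\tau$.

We first show that most vertices are regular. For a right vertex $b$, let
$L(b)$ be the set of coordinates that have influence at least $\tau/2$ on
$S_\nu1_I(b,\cdot)$ for \emph{some} interval $I$ of the order. Round the
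endpoints of $I$ to quantiles of the items of $b$. This gives $O(\tau^{-2})$
interval indicators that approximate every $1_I(b,\cdot)$ within
$\sqrt{\tau/8}$ in $L^2$. The square root of an influence is a seminorm bounded
by the $L^2$ norm. So each coordinate in $L(b)$ has influence at least $\tau/8$
on the image under $S_\nu$ of one of these indicators. Hence
$|L(b)|\leq C/(\nu\tau^3)$.

If coordinate $j$ has influence above $\tau$ on $P_{a,s}$, then by convexity
$\pi_{ab}^{-1}(j)\in L(b)$ for at least a $\tau/2$ fraction of the neighbors
$b$. Label each irregular $a$ by such a coordinate, and each $b$ by a random
element of $L(b)$. If an $\eta$ fraction of the left vertices were irregular,
the value would be at least $c\eta\nu\tau^4$. We choose $\delta$ below this
number.

Now let $a$ be regular. View $\phi_l$ as a step function on $[0,1)$, with
Fourier coefficients $\widehat\phi_l(k)$. In the polynomials $(P_{a,s})_s$,
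substitute
\[
\phi_l(x_j)\ \longmapsto\ 2\Re\sum_{k\geq1}\widehat\phi_l(k)X_{j,k},
\]
and apply $\Pi$. The series converge almost surely. This defines a Gaussian
rule $F$, in which coordinate $(j,k)$ has rate $t_k$. The rule does not depend
on $\omega$. By \eqref{eq:fourier},
\[
\E[\phi_{l'}(y_j)\phi_l(x_j)]
=2\Re\sum_{k\geq1}\widehat\phi_{l'}(k)\ov{\widehat\phi_l(k)}\,e^{-t_kz_\omega}.
\]
This is also the covariance of the substituted Gaussians at parameter
$z_\omega$. The covariances within each side agree by Parseval's identity. By
the invariance principle and \eqref{eq:barrier}, the quantity
\eqref{eq:buckets} is at least
\[
\E_\omega[\err_F(z_\omega)]-2\eta\geq\rho(\alpha)-11\eta .
\]
Averaging over $a$, the order strictly reverses a mass of at least
$\rho(\alpha)-12\eta$.

Finally, the laws of $(x',y')$ are of constant size. Replace them by rational
approximations within total variation $\min\{\eta,\nu\}$, and then condition on
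the two items being distinct. Identical items were counted as violations in the
completeness bound, and were not counted as reversals in the soundness bound.
Conditioning can therefore only improve both bounds.
\end{proof}

A learner can be run on samples from the explicit distribution above, and the
error of its output can be computed. So under the Unique Games Conjecture, and
unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner improves
on $\rho(\alpha)$ by a constant for large $K$. This holds for every surrogate
and every efficiently evaluable form of output.

\section{Conclusion}
\label{sec:conclusion}

For large capacity, the error achievable by efficient preference learning is
governed by the exponent $\alpha=\log(1/\e)/\log K$. The usual convex surrogates
can fail completely at every $\alpha<1$. A hinge of degree just below $\alpha$,
made convex by complex scores, attains the optimal error $\rho(\alpha)$ for
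every margin structure.

Two questions remain. We characterize $\rho$ exactly and determine its order at
both ends, but we have no closed form for it. Also, our algorithms are
polynomial in the number of items, or in a covering number. We do not address
whether complex scores can be trained efficiently within a parametric neural
class.

\end{document}
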